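# Forecasting One Feature of a Moving Distribution: The Curse of Dimensionality Returns with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $[0,1]^d$, $d\ge3$, moves smoothly in Wasserstein space, and one independent draw is observed at each of $M$ past times. Forecasting the whole distribution suffers from the curse of dimensionality. We ask whether the curse can be avoided by forecasting a single feature, such as the law of one coordinate or one expectation.

We consider tangent flows and flows of Brenier maps with small spatial deformation, whose trajectories have $(k+1)$-st derivative uniformly bounded by $\varepsilon$. Up to logarithms, the minimax $W_1$ risk for the first coordinate at horizon $h$ is
$$b+hU+\varepsilon h^{k+1}.$$
Here $b$ is the dimension-free rate of scalar regression, and $U$ is a velocity resolution whose exponent depends on $d$. For geodesics the rate is $M^{-1/2}+hM^{-1/d}$. The present law of one coordinate is thus estimable at a nearly parametric rate, while its law at a fixed future time is as hard as the whole distribution.

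For geodesics at a fixed horizon we also treat every nonzero bounded observable with compact support inside the cube. Its forecasting exponent is at most $\min(s/d,1/2)$, where $s$ is its $L^1$-Besov smoothness. This exponent is attained up to any $\eta>0$ once the deformation bound is small enough in terms of $\eta$.

## 1 Introduction

A forecast of a distribution is usually wanted for a specific purpose: the quantiles of one variable, the probability of an event, or an expected payoff. For a distribution at rest, asking for so little removes the curse of dimensionality. The whole law is estimable in $W_2$ only at rate $M^{-1/d}$, but any bounded expectation and any one-dimensional marginal are estimable at rate $M^{-1/2}$.

Kim [1] asked how far ahead a smoothly moving distribution can be forecast. That paper identifies a dimension-free location channel and a dimension-dependent shape channel, and leaves downstream tasks to future work. It is natural to expect that a single feature behaves like the location channel. We show that this is true for the present and false for the future.

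**Why the future is harder.** Suppose that many small regions carry fine ripples of density and move at slightly different speeds. At the observed times the ripples are out of phase and cancel in every projection. At the forecast time they can line up and change a one-dimensional marginal. Anticipating this *echo* requires the velocity field, which is a $d$-dimensional object. If it is known to accuracy $U$, features finer than $hU$ cannot be predicted at horizon $h$.

**Contributions.** The upper bounds concern the small-deformation flows of Definition 1, with $d\ge3$ and $k\ge1$. The lower bounds hold on curves that also belong to Kim's regular covariant class.

- **A three-term rate.** Theorem 1 determines, up to logarithms, the risk for one marginal and for the hardest Lipschitz observable, at all horizons $h\le1$ and all $\varepsilon\le1$. Between the scalar rate and the exact-past floor lies a new regime, linear in $h$ and dependent on $d$.
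- **Smoother observables.** For $C^s$ observables the middle term becomes $(hU)^s$. When $s>1$, the matching upper bound assumes $\varepsilon>M^{-1/d}$ or $h\le\lceil\log M\rceil^{-3}$.
- **Individual observables.** For geodesics at a fixed horizon, Theorem 2 identifies the exponent of each nonzero bounded observable compactly supported inside the cube, in the limit of small deformation. Forecasting at rate $M^{-1/2}$ requires Besov smoothness at least $d/2$.

| Target | Motion | Rate, up to logarithms |
|---|---|---|
| One marginal, $h=0$ | geodesic | $M^{-1/2}$ |
| One marginal, fixed $h>0$ | geodesic | $M^{-1/d}$ |
| One marginal, $h\le1$ | $k=1$, $\varepsilon=1$ | $M^{-2/5}+hM^{-1/(2d+1)}+h^2$ |
| One marginal, $h\le1$ | $k\ge1$, $\varepsilon=1$ | $M^{-\frac{k+1}{2k+3}}+hM^{-\frac{k}{d(k+1)+1}}+h^{k+1}$ |

**Technique.** The lower bound gives each cell a random speed and a random ripple amplitude. Two priors on the amplitude agree in all relevant moments except the first. The random speed erases the first moment from the observed past, but not from the future. The upper bound splits the observable into Gaussian packets. It moves each packet rigidly along an estimated trajectory and extrapolates in time, using a window adapted to the packet's width.

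**Scope and outline.** Section 3 fixes the model. Sections 4 and 5 state the lower-bound and upper-bound tools, and Section 6 gives the rates. Proofs are in the appendices.

## 2 Related work

**Forecasting in Wasserstein space.** The scales $H_*$ and $H_\#$ below, the exact-past floor, and the use of cellwise transport perturbations switched on in time come from [1]. A later version [2] proves the $W_2$ rate $M^{-1/d}$ for constant velocities by time-weighted matching, and treats bounded acceleration under a Lipschitz condition. Its lower bounds use independent signs in the cells. Such signs largely cancel in a fixed expectation, so a different construction is needed here.

**Velocities and transport maps.** Yi, Balakrishnan and Mena [3] obtain minimax rates for the tangent velocity, under Eulerian smoothness and a loss integrated over the observed interval. Estimation of transport maps is studied in [4, 5]. Our auxiliary Lemma 1 is a stability estimate of this general kind. Its proof uses the near-identity linearization of $W_2$ that also underlies the separation lemma in [1].

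**Projections and functionals.** One-dimensional projections are a standard way to obtain dimension-free rates for static distributions [6, 7]. Priors with matched moments go back to [8]; see also [9, 10]. Nuisance parameters are known to slow the estimation of scalar functionals [11]. Here the target is linear in the future law, and the nuisance is the motion.

**Echoes and packets.** The delayed reappearance of a phase-mixed perturbation is familiar from plasma physics [12]. Moving wave packets along rough characteristics is a technique from wave equations [13]. Noisy extrapolation of analytic functions by polynomials is analyzed in [14]. We know of no earlier result showing that the forecast of a fixed marginal inherits the ambient dimension in this model.

## 3 Setup

Let $\Omega=[0,1]^d$, with Lebesgue measure $\lambda$. Fix $d\ge3$, an integer $k\ge1$, and $0<r_0\le1/4$. Put $\beta=k+1$ and let $\varepsilon\in[0,1]$.

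**Definition 1 (Regular flows).** A *regular flow* is a family of maps $X_t:\mathbb R^d\to\mathbb R^d$, $t\in[-1,1]$, such that:

- (a) $X_t=\mathrm{id}$ outside $\Omega$, $\operatorname{Lip}(X_t-\mathrm{id})\le r_0$, and $X_0$ is a gradient;
- (b) each path $t\mapsto X_t(z)$ is $C^k$, with $\varepsilon$-Lipschitz $k$-th derivative.

It is a *tangent flow* if $\dot X_t=\nabla\phi_t\circ X_t$ on $\Omega$ for some $\phi_t\in C^1(\Omega)$ at every $t$. It is a *chart flow* if every $X_t$ is a gradient. We write $\mathcal X$ for either of these two classes, and set $\mu_t=(X_t)_\#\lambda$.

Condition (a) is the analogue of the neighborhood $\mathcal F_{r_0}$ of [1, Proposition 2]. For tangent flows with $k=1$, condition (b) is the pointwise form of $\|\nabla_tv\|\le\varepsilon$. If also $\varepsilon=0$, the curves are $W_2$-geodesics. Chart flows express the smoothness of Brenier coordinates used in [1, Appendix C].

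We observe independent $Y_i\sim\mu_{t_i}$ at times $t_i=-(i-1)/M$, for $i=1,\dots,M$. For $h\in[0,1]$, let $m_h$ be the first-coordinate marginal of $\mu_h$. Define
$$\mathcal R(f)=\inf_{\hat\theta}\sup_{X\in\mathcal X}\mathbb E\,|\hat\theta-\mu_h(f)|,\qquad \mathcal R_{\rm marg}=\inf_{\hat m}\sup_{X\in\mathcal X}\mathbb E\,W_1(\hat m,m_h),$$
where $\mu_h(f)=\int f\,d\mu_h$. The forecaster knows $f$, $h$ and the class.

**Scales.** Set
$$H_*=\min\{1,(\varepsilon^2M)^{-1/(2\beta+1)}\},\qquad b=(MH_*)^{-1/2},$$
$$H_\#=\min\{1,(\varepsilon^dM)^{-1/(\beta d+1)}\},\qquad \delta=(MH_\#)^{-1/d},\qquad U=\delta/H_\#.$$
Then $H_*\le H_\#$ and $U\le1$. Also $\varepsilon H_*^\beta\le b$ and $\varepsilon H_\#^\beta\le\delta$, each with equality when the corresponding window is shorter than $1$. Explicitly,
$$b=\max\Big\{M^{-1/2},\ \varepsilon^{\frac1{2\beta+1}}M^{-\frac\beta{2\beta+1}}\Big\},\qquad U=\max\Big\{M^{-1/d},\ \varepsilon^{\frac{d+1}{\beta d+1}}M^{-\frac k{\beta d+1}}\Big\}.$$

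**Conventions.** Write $\Lambda=\lceil\log M\rceil$. Throughout, $M$ is sufficiently large. Unless stated otherwise, constants and the threshold for $M$ do not depend on $\varepsilon$ or $h$. We write $x\approx y$ if $\Lambda^{-C}y\le x\le\Lambda^Cy$.

The space $C^s$ is the Hölder space on $\mathbb R^d$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. We use a smooth Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$. The spectrum of $f_0$ lies in $|\xi|\le2$, and that of $f_j$, $j\ge1$, lies in $2^{j-1}\le|\xi|\le2^{j+1}$.

## 4 Lower bound: a hidden echo

Fix a smooth radial function $\psi$, compactly supported in the open ball of radius $1/2$, with $|\psi|\le1$ and $\int\psi=0$. Choose it nonzero, nonnegative inside some sphere and nonpositive outside. Then
$$\int\psi(y)|y|^2\,dy<0,\qquad \int\psi(y)\cos(\pi y_1)\,dy>0.\tag{1}$$
Both inequalities follow from strict radial monotonicity of the spherical averages of the test functions. Define the band-pass filter
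$$T_{K,r}f(x)=2^{-K}\sum_{l=0}^K(-1)^l\binom Kl\int f(x+lre_1+ry)\,\psi(y)\,dy .$$

**Proposition 1 (Fine features cannot be forecast).** *There is $A=A(d,k,r_0)$ with the following property. Let $0<h\le H_\#$, let $1\le K\le\Lambda$ be an integer, and let*
$$0<r\le hU\,M^{-A/K}\Lambda^{-4}.$$
*Then every bounded measurable $f$ satisfies*
$$\mathcal R(f)\ \ge\ c\,\Lambda^{-d-1}\,\|T_{K,r}f\|_{L^1([\delta,1-\delta]^d)}-C\|f\|_\infty M^{-2}.$$
*The same holds with $e_1$ replaced by any coordinate vector.*

The curves in the proof are both tangent flows and chart flows. They take values in $\mathcal F_{r_0}$ and satisfy $\|\nabla_t^kv\|_{L^\infty}\le\varepsilon$. When $H_\#=1$ they are exact geodesics. In that case the proof applies to *any* $M$ fixed observation times in $[-1,0]$, including repeated ones.

**Corollary 1 (One probability).** *For $0<h\le H_\#$,*
$$\mathcal R\big(\mathbf 1\{y_1\le1/2\}\big)\ge c\,\Lambda^{-d-5}\,hU-CM^{-2}.$$

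## 5 Upper bound: moving packets

The odd-indexed observations supply a preliminary flow.

**Lemma 1 (Pilot flow).** *Let $2\le p<\infty$, and let $r_0$ be small in terms of $d,k,p$. For $H\in[H_\#,1]$, put $\delta_H=\varepsilon H^\beta+(MH)^{-1/d}$. There is an estimator $X'\in\mathcal X$, based on the odd-indexed observations, such that with probability at least $1-M^{-2}$,*
$$\Big\|\sup_{|t|\le H}|X_t-X'_t|\Big\|_{L^p(\lambda)}\le C\Lambda\delta_H .$$

Using $(X'_h)_\#\lambda$ directly gives error $C\Lambda(\delta+\varepsilon h^\beta)$ for the whole law. Up to the logarithm, this is the order of Kim's lower bound. For a single observable, the even-indexed observations can remove most of this error. Let $\varphi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$.

**Proposition 2 (Forecasting one scale).** *Fix $B\ge1$, and let $r_0$ be small in terms of $d,k,B$. Given a fixed $X'\in\mathcal X$, put*
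$$E(z)=\delta+\sup_{|t|\le H_\#}|X_t(z)-X'_t(z)|.$$
*Suppose that $0<\sigma\le1$, that $1\le D\le\Lambda$ is an integer, and that*
$$\max(h,M^{-1/2})\le\tau\le H_\#,\qquad 3\tau\le R\le BH_\#.$$
*Set $W=D\exp(2D\sqrt{h/\tau})$ and*
$$\mathcal N=\{z\in\Omega:\ C_1R\min(1,E(z)/H_\#)>\sigma\},$$
*where $C_1=C_1(d,k,B)\ge1$. There is an estimator $\hat\theta(g)$, linear in the bounded function $g$ and built from $X'$ and the even-indexed observations, such that*
$$|\mathbb E\hat\theta(g)-\mu_h(\varphi_\sigma*g)|\le CW\|g\|_\infty\Big[(\tau/R)^D+\frac{\varepsilon\tau^\beta}\sigma+\lambda(\mathcal N)\Big],\tag{2}$$
$$\mathbb E|\hat\theta(g)-\mathbb E\hat\theta(g)|\le CW\|g\|_\infty(M\tau)^{-1/2}.\tag{3}$$
*If $\mathcal G$ denotes the continuous functions of the first coordinate bounded by $1$, then*
$$\mathbb E\sup_{g\in\mathcal G}|\hat\theta(g)-\mathbb E\hat\theta(g)|\le CW(M\tau\sigma)^{-1/2}.\tag{4}$$

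## 6 The minimax rates

**Theorem 1 (Rate for one feature).** *Let $d\ge3$, $k\ge1$ and $s\ge1$, and let $r_0$ be small in terms of $d,k,s$. For either class $\mathcal X$, uniformly in $\varepsilon,h\in[0,1]$,*
$$\mathcal R_{\rm marg}\ \approx\ b+hU+\varepsilon h^{k+1},\tag{5}$$
$$\sup_{\|f\|_{C^s}\le1}\mathcal R(f)\ \approx\ b+(hU)^s+\varepsilon h^{k+1}.\tag{6}$$
*For $s>1$, the upper bound in (6) assumes that $\varepsilon>M^{-1/d}$ or $h\le\Lambda^{-3}$. The lower bounds need neither this restriction nor smallness of $r_0$. They also hold for the $\mathcal F_{r_0}$-valued curves in the covariant class $\mathcal C_k(\varepsilon)$ of [1].*

In (6) the observable is fixed before the forecaster is chosen. The lower bound uses observables of the first coordinate only.

For fixed $\varepsilon>0$, formula (5) has three regimes, up to logarithms:

1. For $h\le b/U$, the error is the scalar rate $b$.
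2. For $b/U\le h\le H_\#$, the error is $hU$, and the dimension matters.
3. For $h\ge H_\#$, the error is the exact-past floor $\varepsilon h^{k+1}$.

Since $d\ge3$, the middle regime spans a polynomial range of horizons. A scalar signal reaches its exact-past floor at $H_*$. A marginal reaches it only at $H_\#$, as the whole distribution does.

The hardest observable in (6) may depend on $M$. To treat fixed observables, define for bounded, compactly supported $f$
$$s(f)=\sup\Big\{s\ge0:\ \sup_j2^{js}\|f_j\|_{L^1}<\infty\Big\},\qquad \gamma(f)=\sup\{\gamma:\ \mathcal R(f)=O(M^{-\gamma})\}.$$
Thus $s(f)$ is the smoothness of $f$ in the scale $B^s_{1,\infty}$.

**Theorem 2 (The exponent of an individual observable).** *Let $d\ge3$, $k\ge1$, $\varepsilon=0$, and fix $h\in(0,1]$. Let $f$ be bounded, measurable, not almost everywhere zero, and compactly supported in the interior of $\Omega$. For every $r_0$,*
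$$\gamma(f)\le\min\{s(f)/d,\ 1/2\}.$$
*For each $\eta>0$ there is $r_*=r_*(d,k,\eta)>0$ such that, if $r_0\le r_*$, every such $f$ satisfies*
$$\gamma(f)\ge\min\{s(f)/d,\ 1/2\}-\eta.$$

For example, the indicator of a ball inside the cube has $s(f)=1$, so its limiting exponent is $1/d$. A hinge payoff $(y_1-\frac12)_+$, smoothly localized around a point of its kink, has $s(f)=2$. Its limiting exponent is $\min(2/d,1/2)$.

## 7 Discussion

The length $hU$ acts as a resolution limit. Proposition 1 shows that features a logarithmic factor finer than $hU$ cannot be predicted. Proposition 2 shows that, at short horizons, coarser features cost little more than a scalar signal.

**What is sharp.** Theorem 1 is sharp up to logarithms for a fixed small $r_0$. Theorem 2 is sharp in the limit $r_0\to0$, and we do not know whether its loss $\eta$ is necessary. Corollary 1 is a lower bound only.

**Limitations.** The upper bounds require small deformation and smoothness that is uniform over particles. For $k\ge2$ they concern material or chart derivatives, and we claim no upper bound for the covariant class. The pilot is not claimed to be computationally efficient. The hard curves have fine spatial structure, so a uniform smoothness bound on the densities could change the rates. The lower bound covers a prescribed projection, and hence max-sliced distances, but not distances averaged over directions.

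## Appendix A. The echo construction

### Proof of Proposition 1

Write $H=H_\#$. Let $\kappa\le1/6$ be a small constant depending on $d,k,r_0$.

**Step 1: time profiles.** Fix a smooth nondecreasing function $q_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[2,\infty)$. Require $q_0(0)\ge1/4$ and $q_0'\ge1/4$ on $[0,1]$. Define
$$\alpha(t)=q(t)=q_0(t/H)\quad\text{if }H<1,\qquad \alpha(t)=1,\quad q(t)=\tfrac{1+t}2\quad\text{if }H=1.$$
In both cases $0\le\alpha,q\le1$, and
$$\alpha(h)\ge\tfrac14,\qquad q(h)-q(t)\ge\frac h{4H}\quad(t\le0).\tag{7}$$

**Step 2: cells and ripples.** Take a translate of the grid of side $\delta$, and call its cubes contained in $\Omega$ *cells*. Take also a translate of the lattice $(K+1)r\mathbb Z^d$. Both translates are chosen in Step 6.

For a cell with center $c$, let $\mathcal Z_c$ be the lattice points in $c+[-\delta/8,\delta/8]^d$. Put
$$\tilde g_c(y)=\sum_{x\in\mathcal Z_c}\operatorname{sign}(T_{K,r}f(x))\,\psi\Big(\frac{y-x}r\Big),\qquad g_c=\mathcal D^K\tilde g_c,$$
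where $\mathcal Dg(y)=\frac12[g(y)-g(y-re_1)]$.

Then $|\tilde g_c|\le1$. The function $g_c$ is a sum of copies of $\psi(\cdot/r)$ on disjoint balls, with coefficients in $[-1,1]$. Since $r\le\delta\Lambda^{-4}$, these balls lie in $c+[-\delta/6,\delta/6]^d$. By construction,
$$\int fg_c=r^d\sum_{x\in\mathcal Z_c}|T_{K,r}f(x)|.\tag{8}$$

**Step 3: the flows.** For $|a|\le\kappa$, let $S_a$ be the increasing radial map that sends Lebesgue measure to $(1+a\psi)\,dy$. Its inverse is
$$y\mapsto y\,(1+a\bar\psi(y))^{1/d},\qquad \bar\psi(y)=d\int_0^1\psi(ty)\,t^{d-1}\,dt.$$
Thus $S_a$ is smooth jointly in $a$ and the spatial variable. The displacement $S_a-\mathrm{id}$ is compactly supported in the ball of radius $1/2$ and has Lipschitz constant at most $C|a|$.

Fix a Gevrey-$2$ function $\chi$, compactly supported in $(-\frac12,\frac12)^d$, with $\chi(x)=x_1$ on $[-\frac13,\frac13]^d$. Put $V_c(z)=\nabla\chi((z-c)/\delta)$.

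Give each cell parameters $|a|\le\kappa$ and $0\le u\le\kappa\delta$. Define $X_t$ on the cell by two successive operations:

1. Apply rescaled copies of the radial maps to produce the density $1+a\alpha(t)\,g_c(z+q(h)ue_1)$.
2. Apply $\mathrm{id}+q(t)uV_c$.

Outside the cells let $X_t=\mathrm{id}$. The first operation preserves each of its balls, and $V_c=e_1$ on these balls. Hence $X_t-\mathrm{id}$ is the sum of the radial displacements and $q(t)uV_c$. It is the gradient of a smooth, compactly supported potential, with Lipschitz constant at most $C\kappa\le r_0$.

For $j\ge1$, the symmetric matrices $\nabla X_t$ and $\nabla\partial_t^jX_t$ commute. On a ball, both are combinations of the identity and the radial projection. Off the balls, both are affine functions of $\nabla V_c$. It follows that $\partial_t^jX_t\circ X_t^{-1}$ is a gradient. Covariant differentiation is material differentiation followed by projection onto gradients [15]. So the flow is tangent, and
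$$\nabla_t^kv=\partial_t^\beta X_t\circ X_t^{-1}.$$
If $H<1$, this field is bounded by $C\kappa\delta H^{-\beta}=C\kappa\varepsilon\le\varepsilon$. If $H=1$, then $X_t$ is affine in $t$ and the curve is a geodesic. This proves all the claims of class membership.

Let $\varrho(w,\cdot)$ be the density on the cell obtained from $\mathrm{id}+wV_c$. The density of $\mu_t$ there is exactly
$$\varrho(q(t)u,y)+a\,\alpha(t)\,g_c\big(y+(q(h)-q(t))ue_1\big).\tag{9}$$
It is affine in $a$. At $t=h$, its second term does not depend on $u$.

Gevrey classes are closed under products, composition and inversion of diffeomorphisms [16]. After rescaling the cell, $\varrho$ is a fixed Gevrey-$2$ function on a compact set. Therefore
$$|\partial_w^l\varrho|\le C^{l+1}(l!)^2\delta^{-l}\le C(CK^2/\delta)^l\qquad(l\le K).\tag{10}$$

**Step 4: two priors.** Bernstein's inequality gives $|P'(0)|\le(\Lambda/\kappa)\sup_{[-\kappa,\kappa]}|P|$ for polynomials of degree at most $\Lambda$. By Hahn–Banach, the functional $P\mapsto P'(0)$ on these polynomials is represented by a signed measure of total variation at most $\Lambda/\kappa$. This measure has total mass zero.

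Normalizing its positive and negative parts gives probability measures $\nu_\pm$ on $[-\kappa,\kappa]$ with
$$\int a^j\,d(\nu_+-\nu_-)=0\quad(j=0,2,3,\dots,\Lambda),\qquad \Delta:=\int a\,d(\nu_+-\nu_-)\in[2\kappa/\Lambda,\,1].\tag{11}$$

Under prior $\pm$, draw $a$ from $\nu_\pm$. Independently, let $u$ be a sum of $K+1$ independent uniform variables on $[0,\kappa\delta/(K+1)]$. Do this independently in all cells. The density $\pi$ of $u$ satisfies
$$\|\pi^{(l)}\|_{L^1}\le(CK/\delta)^l\qquad(l\le K).\tag{12}$$

**Step 5: the data do not separate the priors.** Each cell always has mass $\delta^d$, so the cell memberships of the observations have a parameter-free law. If $H<1$, observations at times $t\le-H$ are uniform and carry no information. At most $2MH$ observations remain, and there are at most $M$ cells. The probability that some cell contains more than $\Lambda$ of these observations is at most $M2^\Lambda/\Lambda!\le M^{-2}$.

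Condition on memberships outside this event. Under either prior, different cells then produce independent data. Consider a cell with $n\le\Lambda$ observations, relabeled $(t_i,y_i)_{i\le n}$.

Their joint density, relative to normalized Lebesgue measure on the $n$-fold product of the cell, is the prior mean of a product of $n$ expressions (9). This product is a polynomial of degree at most $n$ in $a$. By (11), the difference between the two joint densities is
$$\Delta\sum_{i=1}^n\alpha(t_i)\int g_c(y_i+\omega_iue_1)\,\Theta_i(u)\,du,$$
where
$$\omega_i=q(h)-q(t_i),\qquad \Theta_i(u)=\pi(u)\prod_{i'\ne i}\varrho(q(t_{i'})u,y_{i'}).$$

Now use $g_c=\mathcal D^K\tilde g_c$. A shift by $r$ in the first argument of $g_c$ is a shift by $r/\omega_i$ in $u$. Moving the $K$ differences onto $\Theta_i$ bounds each integral by
$$\Big(\frac r{2\omega_i}\Big)^K\|\Theta_i^{(K)}\|_{L^1}\le\Big(\frac{2rH}h\Big)^KC^\Lambda\Big(\frac{C\Lambda K^2}\delta\Big)^K\le C^\Lambda\Big(\frac{C\Lambda^3r}{hU}\Big)^K\le C^\Lambda M^{-A}.$$
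Here we used (7), (10), (12) and Leibniz's rule. Choose $A$ large and sum over the observations and cells. The two mixture laws of the data are then within $CM^{-2}$ in total variation.

**Step 6: the future separates the priors.** By (7), (8), (9) and (11),
$$\mathbb E_+\mu_h(f)-\mathbb E_-\mu_h(f)\ge\frac\kappa{2\Lambda}\,r^d\sum_c\sum_{x\in\mathcal Z_c}|T_{K,r}f(x)|.$$
Average over independent uniform translates of the grid and the lattice. A point of $[\delta,1-\delta]^d$ lies in the central cube of a cell with probability $4^{-d}$. The lattice has density $((K+1)r)^{-d}$. Hence some choice of translates makes the right side at least
$$c\,\Lambda^{-d-1}\|T_{K,r}f\|_{L^1([\delta,1-\delta]^d)}.$$

Any estimator may be clipped to $[-\|f\|_\infty,\|f\|_\infty]$. Then
$$\sum_\pm\mathbb E_\pm|\hat\theta-\mu_h(f)|\ge\mathbb E_+\mu_h(f)-\mathbb E_-\mu_h(f)-|\mathbb E_+\hat\theta-\mathbb E_-\hat\theta|.$$
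By Step 5, the last term is at most $C\|f\|_\infty M^{-2}$. ∎

### Proof of Corollary 1

Take $K=\Lambda$ and $r=e^{-A}hU\Lambda^{-4}$. The function $\Psi(t)=\int_{y_1\le t}\psi$ is supported in $(-\frac12,\frac12)$, and is nonzero by (1). For the half-space indicator,
$$T_{K,r}f(x)=2^{-K}\sum_l(-1)^l\binom Kl\Psi\Big(\frac{1/2-x_1}r-l\Big).$$
The summands have disjoint supports. The norm in Proposition 1 therefore equals $r\|\Psi\|_{L^1}(1-2\delta)^{d-1}$. ∎

## Appendix B. The pilot flow

We use three standard facts.

- **Matching** [17, Theorem 1.1]. For $d\ge3$ and any fixed $a>0$, the empirical measure of $n$ uniform points in $\Omega$ is within $C_a(\log n/n)^{1/d}$ of $\lambda$ in $W_\infty$, except with probability $O(n^{-a})$.
- **A maximal inequality** (see [18]). For smooth $g$ on $\Omega$, one has $|g(x)-g(y)|\le C|x-y|(G(x)+G(y))$, where $G$ is the maximal function of $|\nabla g|\mathbf 1_\Omega$. Let $p'$ be conjugate to $p$. Hölder's inequality and the maximal theorem give, for probability densities $\nu,\nu'$ on $\Omega$ bounded by $2$,
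$$|\nu(g)-\nu'(g)|\le C_p\|\nabla g\|_{p'}W_p(\nu,\nu').\tag{13}$$
- **Helmholtz projection.** The orthogonal projection $\Pi$ of vector fields on $\Omega$ onto gradients is bounded on every $L^p$, $1<p<\infty$. Reflection reduces this to the boundedness of Riesz transforms on a torus.

### Proof of Lemma 1

Rescale time by $H$. The window becomes $[-1,1]$, and the bound in Definition 1(b) is at most $\delta_H$. Let $s_l=-l/\beta$ for $l=0,\dots,k$. Fix a small $\kappa\le1/\beta$, and let $I_l$ be the odd indices whose rescaled times lie in $[s_l-\kappa,s_l]$. Then $|I_l|\asymp\kappa MH$, and $MH\ge M^{1/2}$.

Define
$$\mathcal J(X')=\max_l\,W_\infty\Big(\frac1{|I_l|}\sum_{i\in I_l}\delta_{(X'_{t_i})^{-1}(Y_i)},\ \lambda\Big).$$
This criterion is continuous in the uniform norm of $X'$. From a fixed countable dense subset of $\mathcal X$, choose the first flow that minimizes it to within $\delta_H$.

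The labels $Z_i=X_{t_i}^{-1}(Y_i)$ are independent and uniform. By the matching bound, with probability at least $1-M^{-2}$,
$$\mathcal J(X)+\mathcal J(X')\le C_\kappa\Lambda\delta_H.\tag{14}$$
Work on this event. Below, constants without the subscript $\kappa$ do not depend on $\kappa$ or $r_0$.

Put $\xi_t=X_t-X'_t$ and $e=\delta_H+\max_l|\xi_{s_l}|$. Both are $2r_0$-Lipschitz in space. Lagrange interpolation at the nodes $s_l$ gives
$$|\xi_t|+|\dot\xi_t|\le Ce\qquad(|t|\le1).\tag{15}$$

**The gradient part.** Let $\zeta_t=(X'_t)^{-1}\circ X_t$. Since $X'_t(\zeta_tz)-X'_t(z)=\xi_t(z)$,
$$|\zeta_t(z)-z-\xi_t(z)|\le2r_0|\xi_t(z)|.$$
For $i\in I_l$, (15) now yields
$$|\zeta_{t_i}(Z_i)-Z_i-\xi_{s_l}(Z_i)|\le C(r_0+\kappa)\,e(Z_i).$$
By (14), both the points $Z_i$ and the points $\zeta_{t_i}(Z_i)$ can be matched to $\lambda$ within $C_\kappa\Lambda\delta_H$. Using the Lipschitz bounds on $\xi$ and $e$, we obtain
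$$W_p\big((\mathrm{id}+\xi_{s_l})_\#\lambda,\lambda\big)\le\mathcal E,\qquad \mathcal E:=C_\kappa\Lambda\delta_H+C(r_0+\kappa)\|e\|_p.$$

Write $\xi=\xi_{s_l}$. For $0\le\theta\le1$, the map $\mathrm{id}+\theta\xi$ is a bi-Lipschitz bijection of $\Omega$ with Jacobian $1+O(r_0)$. Moreover $|\xi(z+\theta\xi(z))-\xi(z)|\le2r_0|\xi(z)|$. A change of variables gives, for smooth $g$,
$$\int[g(z+\xi)-g(z)]\,dz=\int_0^1\!\!\int\nabla g(z+\theta\xi)\cdot\xi\,dz\,d\theta=\int\nabla g\cdot\xi+O\big(r_0\|\nabla g\|_{p'}\|\xi\|_p\big).$$
By (13), $|\int\nabla g\cdot\xi|\le C\mathcal E\|\nabla g\|_{p'}$. Duality and boundedness of $\Pi$ imply
$$\|\Pi\xi_{s_l}\|_p\le C\mathcal E.\tag{16}$$

**The remaining part.** For chart flows, $(I-\Pi)\xi_t=0$. For tangent flows, both $(\nabla X_t)^\top\dot X_t$ and $(\nabla X'_t)^\top\dot X'_t$ are gradients. So is their difference,
$$(\nabla X'_t)^\top\dot\xi_t+(\nabla\xi_t)^\top\dot X_t.$$
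Let $P_t$ be the polynomial that interpolates $X_t$ at the nodes. Then $|\dot X_t-\dot P_t|\le C\delta_H$ and $\operatorname{Lip}\dot P_t\le Cr_0$. Also
$$(\nabla\xi_t)^\top\dot P_t=\nabla(\xi_t\cdot\dot P_t)-(\nabla\dot P_t)^\top\xi_t.$$
Together with (15), this shows that $\dot\xi_t$ differs from a gradient by a field bounded pointwise by $Cr_0e$. Since $\xi_0$ is a gradient, integration in time gives
$$\|(I-\Pi)\xi_{s_l}\|_p\le Cr_0\|e\|_p.$$

Combining this with (16),
$$\|e\|_p\le C_\kappa\Lambda\delta_H+C(r_0+\kappa)\|e\|_p.$$
Choose $\kappa$ and $r_0$ small enough to absorb the last term, and apply (15). ∎

## Appendix C. Moving packets

### Proof of Proposition 2

Write $H=H_\#$.

**Extrapolation weights.** Let $P$ be a polynomial of degree at most $D$, and let $\|P\|$ be its supremum on $[-\tau,0]$. By Markov's inequality, $|P|\ge\|P\|/2$ on a subinterval of length $\tau/(4D^2)$. This subinterval contains at least $cM\tau/D^2$ even-indexed times. Chebyshev's growth bound gives $|P(h)|\le e^{2D\sqrt{h/\tau}}\|P\|$. Consequently,
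$$|P(h)|^2\le\frac{CW^2}{M\tau}\sum_iP(t_i)^2,$$
where $i$ runs over even indices with $t_i\in[-\tau,0]$. By the Riesz representation theorem, there are weights with
$$\sum_iw_iP(t_i)=P(h)\quad(\deg P\le D),\qquad \sum_iw_i^2\le\frac{CW^2}{M\tau},\qquad \sum_i|w_i|\le CW.\tag{17}$$

**The estimator.** Let $P'_t$ be the polynomial of degree $k$ in $t$ that interpolates $X'_t$ at the times $-lH/\beta$, $l=0,\dots,k$. For real $|t|\le H$,
$$|P'_t-X'_t|\le C\delta,\qquad \operatorname{Lip}(P'_t-\mathrm{id})\le Cr_0\le\tfrac14.$$
For $c\in\mathbb R^d$, let $\Gamma_c(t)=P'_t((P'_h)^{-1}c)$. This is the pilot path that reaches $c$ at time $h$. Set
$$F(t,y)=\int g(c)\,\varphi_\sigma(y-\Gamma_c(t))\,dc,\qquad \hat\theta(g)=\sum_iw_iF(t_i,Y_i).$$
Then $F(h,\cdot)=\varphi_\sigma*g$.

For real $|t|\le H$, the map $c\mapsto\Gamma_c(t)$ is bi-Lipschitz with constant $2$ and fixes the complement of $\Omega$. Hence
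$$|F|\le C\|g\|_\infty,\qquad |\nabla_yF|\le C\|g\|_\infty/\sigma.\tag{18}$$
Independence, (17) and (18) prove (3).

For (4), write $F(t_i,Y_i)=\int g(x)k_i(x)\,dx$, where $k_i(x)$ integrates the Gaussian over the hyperplane $c_1=x$. The bi-Lipschitz bound shows that $k_i$ is at most a constant times a one-dimensional Gaussian density of width $2\sigma$, centered in $[0,1]$. Thus $\int(1+x^2)k_i^2\le C/\sigma$. By weighted Cauchy–Schwarz and independence,
$$\mathbb E\int\Big|\sum_iw_i(k_i-\mathbb Ek_i)\Big|\,dx\le C\Big(\sigma^{-1}\sum_iw_i^2\Big)^{1/2}.$$
This proves (4).

**Analyticity along a particle.** Fix $z\in\Omega$. Let $Q(t)$ be the degree-$k$ Taylor polynomial of $X_t(z)$ at $0$. For $c=P'_h(z')$ and complex $|t|\le R$, write
$$Q(t)-\Gamma_c(t)=x+\vartheta(t),\qquad x=Q(h)-c\in\mathbb R^d,\qquad \vartheta(h)=0.$$
We give two bounds for $\vartheta$.

First, on $[-H,H]$ the polynomial $Q(t)-P'_t(z)$ is bounded by $CE(z)$. The polynomial $P'_t(z)-P'_t(z')-(z-z')$ is bounded there by $Cr_0|z-z'|$. Also $|z-z'|\le2|x|+CE(z)$. Equivalence of norms on polynomials of degree $k$ therefore gives
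$$|\vartheta(t)|\le C_1R\,E(z)/H+CB^kr_0|x|.$$

Second, the paths in $\mathcal X$ have bounded displacement on $[-1,1]$ and satisfy Definition 1(b). Their derivatives of orders $1,\dots,k$ are therefore uniformly bounded. So are the nonconstant coefficients of $Q$ and $\Gamma_c$, which gives
$$|\vartheta(t)|\le C_1R.$$

Choose $r_0$ so that $CB^kr_0\le1/4$. For $z\notin\mathcal N$, one of these two bounds yields $|\vartheta|\le\sigma+|x|/4$. Hence
$$\operatorname{Re}\sum_{j=1}^d(x_j+\vartheta_j)^2\ge|x|^2-2|x||\vartheta|-|\vartheta|^2\ge\tfrac14|x|^2-C\sigma^2.$$
Integrating in $c$ shows that $t\mapsto F(t,Q(t))$ is holomorphic on $|t|<R$ and bounded there by $C\|g\|_\infty$. On $[-\tau,\tau]$, it differs from its degree-$D$ Taylor polynomial by at most $C\|g\|_\infty(\tau/R)^D$.

**The bias.** The bias equals
$$\int_\Omega\Big[\sum_iw_iF(t_i,X_{t_i}(z))-F(h,X_h(z))\Big]dz.$$
Replacing $X_t(z)$ by $Q(t)$ costs at most $CW\|g\|_\infty\varepsilon\tau^\beta/\sigma$, by (17) and (18). Outside $\mathcal N$, the weights reproduce the Taylor polynomial just constructed. On $\mathcal N$, use (18). These three contributions give (2). ∎

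## Appendix D. Proofs of the rates

Put $\sigma_j=2^{-j}$. We can write $f_j=\varphi_{\sigma_j}*g_j$ by dividing the compactly supported Fourier multiplier of $f_j$ by that of the Gaussian. Then $g_j$ is the convolution of $f$ with a rescaled Schwartz kernel, whose moments all vanish when $j\ge1$. Consequently,
$$\|g_j\|_\infty\le C\|f\|_\infty,\qquad \|g_j\|_\infty\le C\sigma_j^s\|f\|_{C^s}.\tag{19}$$
If $f$ depends only on the first coordinate, so does $g_j$.

In the upper bounds, final estimates are clipped to the known range of their targets. Failure of the pilot event then costs $O(M^{-2})$. We condition on a successful pilot, which is independent of the even-indexed observations.

### Proof of Theorem 1: lower bounds

It suffices to bound the risk below by each term separately.

**The two dimension-free terms.** Fix a nonzero, nonnegative $\chi_0\in C_c^\infty((0,1)^d)$, and consider
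$$X_t=\mathrm{id}+a(t)\nabla\chi_0.$$
For small $a$, these are tangent and chart flows whose covariant and material derivatives agree. Their densities are $1+O(|a(t)|)$. The expectation of $y_1^2$ changes by $-2a(t)\int\chi_0+O(a(t)^2)$.

Compare $a=0$ with $a(t)=\kappa\varepsilon t_+^\beta$, for small $\kappa$. The past laws agree, which gives the lower bound $c\varepsilon h^\beta$.

Next compare $a=0$ with $a(t)=\kappa b\,q_0(t/H_*)$ if $H_*<1$, or with $a(t)=\kappa b$ if $H_*=1$. These flows are admissible for small $\kappa$. The total Kullback–Leibler divergence is at most $C\kappa^2b^2MH_*=C\kappa^2$. Le Cam's two-point inequality gives $cb$. These are the arguments of [1, Theorems 1 and 4], placed on the cube.

**The middle term.** If $h>H_\#$, then $(hU)^s\le hU\le\varepsilon h^\beta$, and nothing more is needed. If $0<h\le H_\#$, take
$$K=\Lambda,\qquad r=e^{-A}hU\Lambda^{-4},\qquad f(y)=c_sr^s\cos(\pi y_1/r),$$
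with $c_s$ chosen so that $\|f\|_{C^s}\le1$. A shift by $re_1$ reverses the sign of $f$. Hence
$$T_{K,r}f=f\int\psi(y)\cos(\pi y_1)\,dy.$$
By (1) and Proposition 1, $\mathcal R(f)\ge\Lambda^{-C}(hU)^s$.

All these observables depend only on $y_1$. With $s=1$, Kantorovich duality transfers the bounds to $\mathcal R_{\rm marg}$. ∎

### Proof of Theorem 1: upper bounds

Use Lemma 1 with $p=\max(2,s)$.

**Long horizons.** Suppose $3\Lambda^2h>H_\#$. Apply Lemma 1 with $H=\max(H_\#,h)$ and forecast by $(X'_h)_\#\lambda$. The $W_1$ error is at most $C\Lambda(\delta+\varepsilon h^\beta)$.

If $H_\#<1$, then $\delta=\varepsilon H_\#^\beta\le(3\Lambda^2)^\beta\varepsilon h^\beta$, which proves the claim for every $s$. If $H_\#=1$, then $\delta\le3\Lambda^2hU$, which proves it for $s=1$. The remaining case is excluded by the restriction in the theorem.

**Short horizons.** Suppose $3\Lambda^2h\le H_\#$, and use the pilot with $H=H_\#$. Then $\|E\|_p\le C\Lambda\delta$. Put
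$$\tau_{\min}=\Lambda^2\max(h,M^{-1/2}),\qquad \tau_j=\max\Big\{\tau_{\min},\ \frac{\min(\sigma_j,H_*)}{3C_1}\Big\}.$$
For $0\le j\le\lceil\log_2M\rceil$, apply Proposition 2 to $g_j$ with
$$B=1,\qquad D=\Lambda,\qquad \sigma=\sigma_j,\qquad \tau=\tau_j,\qquad R=3\tau_j.$$
Its hypotheses hold because $H_\#\ge M^{-1/7}$. Moreover $W\le C\Lambda$. Our forecast is the sum of these estimators.

The omitted frequencies contribute $O(1/M)$. For the retained ones, we bound the terms of (2) and (3) using (19).

- The analytic remainder is at most $3^{-\Lambda}\le1/M$.
- Since $s\ge1$, the temporal remainder satisfies $\sigma_j^{s-1}\varepsilon\tau_j^\beta\le C\Lambda^{2\beta}(b+\varepsilon h^\beta)$.
- If $3C_1\tau_j\le\sigma_j$, then $\mathcal N$ is empty. Otherwise $\tau_j=\tau_{\min}$, and Markov's inequality gives
$$\sigma_j^s\,\lambda(\mathcal N)\le C\big(\tau_{\min}\|E\|_s/H_\#\big)^s\le C\Lambda^{3s}\big[(hU)^s+M^{-1/2}\big].$$
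- The fluctuation is controlled by $\sigma_j^s(M\tau_j)^{-1/2}\le\sigma_j^{1/2}(M\tau_j)^{-1/2}\le Cb$.

Multiplying by $W$ and summing over $O(\Lambda)$ scales proves (6).

For (5), let $\mathcal F$ consist of the $1$-Lipschitz functions of $y_1$ that vanish at $0$ and are constant on each side of $[0,1]$. The forecast $\hat\mu(f)$ constructed above is linear in $f$, and its bias bound is uniform over $\mathcal F$. By (4) and (19), the expected supremum of the fluctuation at scale $j$ is at most
$$CW\sigma_j^{1/2}(M\tau_j)^{-1/2}\le CWb.$$
Thus
$$\mathbb E\sup_{f\in\mathcal F}|\hat\mu(f)-m_h(f)|\le\Lambda^C(b+hU+\varepsilon h^\beta).$$
Choose a probability measure $\hat m$ on $[0,1]$ that minimizes $\sup_{f\in\mathcal F}|\hat m(f)-\hat\mu(f)|$ to within $1/M$. The triangle inequality and Kantorovich duality give (5). ∎

### Proof of Theorem 2

Here $H_\#=1$ and $U=\delta=M^{-1/d}$. Constants may depend on $f$ and $h$.

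**The bound $\gamma(f)\le1/2$.** A nonzero, compactly supported $f$ is not harmonic. Hence $\int f\,\nabla\!\cdot\!\nabla\chi_0\ne0$ for some $\chi_0\in C_c^\infty((0,1)^d)$. The stationary flow $\mathrm{id}+a\nabla\chi_0$ has density $1-a\,\nabla\!\cdot\!\nabla\chi_0+O(a^2)$. Comparing $a=0$ with $a=\kappa M^{-1/2}$ gives $\mathcal R(f)\ge cM^{-1/2}$.

**The bound $\gamma(f)\le s(f)/d$.** Suppose $\mathcal R(f)=O(M^{-\gamma})$ with $0<\gamma\le1/2$. Fix $K$, and write $T^{(i)}_{K,r}$ for the filter in direction $e_i$. For small $r$, take the largest $M$ such that
$$r\le hM^{-1/d-A/K}\Lambda^{-4}.$$
The filtered functions are supported in $[\delta,1-\delta]^d$ once $r$ is small. Proposition 1 gives, for every $s'<\gamma/(1/d+A/K)$,
$$\sum_i\|T^{(i)}_{K,r}f\|_{L^1}=O(r^{s'}).\tag{20}$$

The multiplier of $T^{(i)}_{K,r}$ is $n_i(r\xi)$, where
$$n_i(\xi)=\hat\psi(\xi)\Big(\frac{1-e^{\mathrm i\xi_i}}2\Big)^K.$$
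By (1), $\hat\psi(\xi)$ is a nonzero multiple of $|\xi|^2$ to leading order. So $\sum_i|n_i(\xi)|^2>0$ for $0<|\xi|\le c_0$.

Take $r=c_02^{-j-2}$. Multiply the symbol of $f\mapsto f_j$ by $\overline{n_i(r\xi)}/\sum_l|n_l(r\xi)|^2$. The result is the Fourier transform of a kernel whose $L^1$ norm does not depend on $j$. Convolving these kernels with $T^{(i)}_{K,r}f$ and summing over $i$ recovers $f_j$.

Hence (20) implies $\|f_j\|_{L^1}=O(2^{-js'})$. Since $A$ does not depend on $K$, letting $K\to\infty$ gives $s(f)\ge d\gamma$.

**Attainment.** We may assume $s(f)>0$. Fix $0<\eta'<1/d$, and apply Lemma 1 with $p\ge1/\eta'$. The function $E-\delta$ is $1$-Lipschitz and vanishes outside $\Omega$. Therefore
$$\|E\|_\infty\le C(\Lambda\delta)^{p/(p+d)}=o(M^{-1/d+\eta'}).$$
For each $j$ with $\sigma_j\ge M^{-1/d+\eta'}$, apply Proposition 2 with
$$\tau=1,\qquad R=B=e^{8/\eta'},\qquad D=\lceil\eta'\Lambda/4\rceil.$$
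This requires only that $r_0$ be small in terms of $d,k,\eta'$.

The set $\mathcal N$ is empty, $(\tau/R)^D\le M^{-2}$, and $W\le C\Lambda M^{\eta'/2}$. By (2), (3) and (19), the retained scales have total error $O(M^{-1/2+\eta'})$.

The density of $\mu_h$ is bounded. For $0<s<s(f)$, the omitted scales therefore contribute at most
$$C\sum_{\sigma_j<M^{-1/d+\eta'}}\|f_j\|_{L^1}=O(M^{-s/d+s\eta'}).$$
Let $s$ increase to $\min(s(f),d/2)$, and choose $\eta'\le\eta/d$. This proves the claim. ∎
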